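\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bmax}{\beta_{\tau,B}}

\begin{document}

\title{A Short Derivation of the Threshold Equilibria of a Viewcount Game
with Fixed Time Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user who cannot tell whether an online content is good may wait until
enough other users have viewed it. Altman, De Pellegrini, El-Azouzi, Miorandi
and Jimenez modeled this choice as a game with viewcount thresholds as
strategies. Their main theorem describes symmetric Wardrop equilibria for
exponential push dynamics and a fixed time horizon, by studying a quotient of
Lambert functions. We replace that study by a single inequality that compares
the viewcounts of good and bad contents after a rescaling of time. The
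inequality holds whenever the pull rate is constant and the two types follow
the same smooth, increasing, concave push profile, the good one at least as
fast. It determines all symmetric equilibria among the thresholds that a bad
content can reach within its lifetime. Their theorems for linear and for
exponential push follow, except for one clause of the latter, which is false
as printed. We give a counterexample to that clause and prove its corrected
form.
\end{abstract}
\begin{IEEEkeywords}
Content popularity, Threshold strategies, Game theory, Wardrop equilibria
\end{IEEEkeywords}

\section{Introduction}

Video platforms display next to each content the number of times it has been
viewed. Users take this number as a hint of quality, and by acting on the hint
they change it. How many views a user should require before watching thus
depends on how many the other users require.

Altman et al.~\cite{Altman} formulated this interaction as a game. They found
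that the population may settle on immediate access, on the largest relevant
threshold, or anywhere in a continuum of thresholds. Their main result,
\cite[Thm.~2]{Altman}, concerns contents that are promoted to a finite pool of
users, so that the effect of promotion saturates exponentially.

The proof in \cite{Altman} computes the best response to an arbitrary common
threshold. To this end it inverts the viewcount with the Lambert function and
differentiates the utility. It then shows that a quotient of Lambert terms is
monotone, which requires differentiating the quotient, then an auxiliary
function, and assuming that the pull rate dominates the push rate.

\paragraph*{Novel contribution}
to recognize an equilibrium it is enough to know whether some deviation pays,
and the best deviation need not be found. A user who raises her threshold
delays her access to both good and bad contents. We show that, for concave
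push dynamics, the ratio of the bad delay to the good delay is largest for an
infinitesimal raise. Equilibria are therefore decided by the slopes of the
two viewcounts at the common threshold. The argument consists of
Lemma~\ref{lem:delay} and Thm.~\ref{thm:main}. It uses no special function and
no lower bound on the pull rate, it treats the linear and the exponential case
at once, and its conditions are necessary as well as sufficient.

The Lambert function appears below only because the statement of
\cite[Thm.~2]{Altman} contains it. We recover every clause of that statement
except ii.a), whose inequality is printed in the wrong direction and which we
prove with the direction corrected. The variants of the game based on trends
or side information \cite[Secs.~IV--VI]{Altman} are not considered.

Sec.~\ref{sec:model} recalls the game. Sec.~\ref{sec:plain} finds its
equilibria and specializes the result to the two cases of \cite{Altman}.
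Sec.~\ref{sec:rel} discusses earlier work and Sec.~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}

The model is that of \cite{Altman}, with a general push profile. A content has
lifetime $\tau>0$ and is either good or bad, $\theta\in\{G,B\}$. Its views
have two sources.
\begin{itemize}
\item {\em Push}: promotion yields $\Phi(\lambda_\theta t)$ views by time $t$,
where $\lambda_G\ge\lambda_B>0$. The profile $\Phi$ is concave and
continuously differentiable on $[0,\infty)$, with $\Phi(0)=0$ and $\Phi'>0$.
\item {\em Pull}: once the viewcount reaches their common threshold $\alpha$,
users who do not know $\theta$ add views at a constant rate $\mu>0$.
\end{itemize}
The {\em linear case} is $\Phi(u)=u$. The {\em exponential case} is
$\Phi(u)=N(1-e^{-u})$, where $N>0$ is the size of the push pool. Our
$\lambda_\theta$ and $\mu$ are written $\lambda_{ps}(\theta)$ and
$\lambda_{pu}$ in \cite{Altman}.

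For a given $\alpha$, let $t_\beta(\theta)$ be the time at which the viewcount
reaches $\beta$ (infinite if it never does). The viewcount is
\begin{equation}\label{eq:X}
X(t,\theta)=\Phi(\lambda_\theta t)+\mu\,(t-t_\alpha(\theta))^+ ,
\end{equation}
a continuous and strictly increasing function of $t\geq0$.

\subsection*{Game model}

The {\em players} are the pull users. They believe that the content is good
with probability $\pi_G$ and bad with probability $\pi_B=1-\pi_G$. A {\em
strategy} is a threshold $\beta\ge0$. A single user has no effect on
\eqref{eq:X}, and her {\em utility} when all others play $\alpha$ is
\[
U(\alpha,\beta)=\pi_G(\tau-t_\beta(G))^+-\pi_B(\tau-t_\beta(B))^+ .
\]

Let $\bmax=X(\tau,B)$. For $\beta\ge\bmax$ the second term vanishes and $U$ is
nonincreasing in $\beta$, so, as in \cite{Altman}, thresholds are restricted
to $[0,\bmax]$. The endpoint $\bmax$ depends on $\alpha$. Put
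\[
m=\Phi(\lambda_B\tau).
\]
By \eqref{eq:X}, $\bmax>m$ if $\alpha<m$, and $\bmax=m$ if $\alpha\ge m$.
Hence the common threshold obeys the restriction exactly when
$\alpha\in[0,m]$, and ``all users play $\bmax$'' means $\alpha=m$.

Accordingly, a {\em symmetric Wardrop equilibrium}, or equilibrium for short,
is an $\alpha\in[0,m]$ such that $U(\alpha,\beta)\le U(\alpha,\alpha)$ for all
$\beta$. If $\lambda_G>\lambda_B$ and $\pi_G>0$, the requirement $\alpha\le m$
discards nothing: for $\alpha>m$ we have $t_m(G)<\min\{\tau,t_\alpha(G)\}$,
and so $U(\alpha,m)>U(\alpha,\alpha)$.

A deviation from $\alpha\in[0,m]$ to $\beta\in[0,\bmax]$ causes the signed
{\em delays} $s_\theta=t_\beta(\theta)-t_\alpha(\theta)$. All four times
involved are at most $\tau$, because $X(t,G)\ge X(t,B)$. The deviation
therefore gains
\begin{equation}\label{eq:gain}
U(\alpha,\beta)-U(\alpha,\alpha)=\pi_Bs_B-\pi_Gs_G .
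\end{equation}

\section{Equilibria under Plain Viewcount}\label{sec:plain}

\subsection{Concave case}

Three ratios decide the sign of \eqref{eq:gain}:
\[
\rho=\frac{\pi_G}{\pi_B},\qquad
\kappa=\frac{\lambda_G}{\lambda_B},\qquad
r(\alpha)=\frac{\mu+\lambda_G\Phi'(u)}{\mu+\lambda_B\Phi'(u)},
\]
where $u=\Phi^{-1}(\alpha)$, and $\rho=\infty$ if $\pi_B=0$. The last one
compares the slopes of the two viewcounts just after they pass $\alpha$.
Clearly $1\le r(\alpha)\le\kappa$.

\begin{lemma}\label{lem:delay}
Let $\alpha\in[0,m]$.
\begin{itemize}
\item[i.] If $\beta\le\alpha$, then $t_\beta(B)=\kappa\,t_\beta(G)$, and so
$s_B=\kappa s_G$.
\item[ii.] If $\beta>\alpha$, then $s_B\le r(\alpha)s_G$. Moreover,
$s_B/s_G\to r(\alpha)$ as $\beta\downarrow\alpha$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
i. Up to level $\alpha$ there are only push views, so
$t_\beta(\theta)=\Phi^{-1}(\beta)/\lambda_\theta$.

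ii. Write $r=r(\alpha)$. At time $s\ge0$ after passing $\alpha$, the viewcount
is $F_\theta(s)=\Phi(u+\lambda_\theta s)+\mu s$. Since
$r\lambda_B\le\lambda_G$, and $\Phi'\le\Phi'(u)$ on $[u,\infty)$,
\begin{multline}\label{eq:key}
F_G(s)-F_B(rs)\\
\le\big[(\lambda_G-r\lambda_B)\Phi'(u)+(1-r)\mu\big]s=0,
\end{multline}
where the equality is the definition of $r$. Thus
$F_B(rs_G)\ge F_G(s_G)=\beta=F_B(s_B)$, which gives $s_B\le rs_G$. Finally, as
$\beta\downarrow\alpha$, the quotient $(\beta-\alpha)/s_\theta$ tends to
$F_\theta'(0)=\mu+\lambda_\theta\Phi'(u)$, so $s_B/s_G\to r$.
\end{IEEEproof}

\begin{thm}\label{thm:main}
In the model of Sec.~\ref{sec:model}, the set of equilibria is
\[
E=\begin{cases}
\{0\}&\text{if }\rho>\kappa,\\
\{m\}\cup\{\alpha\in[0,m):r(\alpha)\le\rho\}&\text{if }\rho\le\kappa.
\end{cases}
\]
\end{thm}
\begin{IEEEproof}
Let $\alpha\in[0,m]$. Lower thresholds exist exactly when $\alpha>0$. By
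\eqref{eq:gain} and Lemma~\ref{lem:delay}.i, each of them gains
$(\kappa\pi_B-\pi_G)s_G$ with $s_G<0$. This is positive if and only if
$\rho>\kappa$.

Higher thresholds in $[0,\bmax]$ exist exactly when $\alpha<m$. By
\eqref{eq:gain}, such a threshold is profitable if and only if $s_B/s_G>\rho$.
By Lemma~\ref{lem:delay}.ii, this happens for one of them if and only if
$r(\alpha)>\rho$.

The formula follows, since $r(0)\le\kappa<\rho$ in its first case.
\end{IEEEproof}

In words, a user who waits longer gives up some time with good contents in
order to avoid some time with bad ones. The best exchange rate she can
approach is $r(\alpha)$, and her beliefs call for a rate above $\rho$.

\subsection{Linear case}

Here $r=(\mu+\lambda_G)/(\mu+\lambda_B)$ is constant. By Thm.~\ref{thm:main},
$0\in E$ if $\rho\ge\kappa$; $E=[0,m]$ if $r\le\rho\le\kappa$; and $E=\{m\}$
if $\rho<r$. These give the three clauses of \cite[Thm.~1]{Altman}.

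\subsection{Exponential case}

Here $m=N(1-e^{-\lambda_B\tau})<N$ and $\Phi'(u)=N-\alpha$. The condition
$r(\alpha)\le\rho$ is then linear in $\alpha$:
\[
(\lambda_G-\rho\lambda_B)(N-\alpha)\le\mu(\rho-1).
\]
Solving it makes Thm.~\ref{thm:main} explicit.

\begin{cor}\label{cor:expo}
In the exponential case, $E=\{0\}$ if $\rho>\kappa$, and $E=[0,m]$ if
$\rho=\kappa$. If $\rho<\kappa$, then
\[
E=[\min\{\alpha_*,m\},\,m],\qquad
\alpha_*=\Big(N-\frac{\mu(\rho-1)}{\lambda_G-\rho\lambda_B}\Big)^+ .
\]
\end{cor}

All equilibria are now known. It remains to express them in the terms of
\cite[Thm.~2]{Altman}. Let $W$ be the Lambert function, i.e., the inverse of
$w\mapsto we^w$ on $[0,\infty)$, and let $\zeta_\theta=\lambda_\theta N/\mu$.
For $\alpha\in[0,m]$ and $\beta\ge\alpha$, that theorem uses
\[
Q(\alpha,\beta)=\frac{1+w_G}{1+w_B},\qquad
w_\theta=W\big(c\,\zeta_\theta e^{\zeta_\theta(1-\beta/N)}\big).
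\]

The factor $c$ is printed in \cite{Altman} as $(1-\alpha/N)^{-1}$. For $Q$ to
be the ratio of the two slopes at level $\beta$, as intended there, the
correct value is $c=1-\alpha/N$. Indeed, the slope of \eqref{eq:X} at that
level is $\mu(1+w)$ with
$w=\zeta_\theta(1-\alpha/N)e^{-\lambda_\theta s_\theta}$, and the equation
$X=\beta$ reads $w=\zeta_\theta(1-\beta/N)+\lambda_\theta s_\theta$. Hence
$we^w=(1-\alpha/N)\zeta_\theta e^{\zeta_\theta(1-\beta/N)}$. With the correct
$c$, the identity $W(ze^z)=z$ gives
\begin{equation}\label{eq:diag}
Q(\alpha,\alpha)=r(\alpha).
\end{equation}
The two values of $c$ agree at $\alpha=0$. We allow either value below, so
that nothing depends on this misprint.

The following is \cite[Thm.~2]{Altman}, with the same numbering of clauses,
with unnecessary hypotheses removed, and with ii.a) corrected.

\begin{thm}\label{thm:expo}
Consider the exponential case with $\lambda_G>\lambda_B$, and either value of
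$c$.
\begin{itemize}
\item[i)] If $\rho\le1$, then $m$ (that is, $\bmax$) is the only equilibrium.
\item[ii)] If $1<\rho<\kappa$, then:
\begin{itemize}
\item[a)] all thresholds in $(0,m]$ are equilibria if and only if
$Q(0,0)\le\rho$;
\item[b)] $m$ is an equilibrium;
\item[c)] if $\lambda_GN\le\mu$ and $Q(\alpha,\bar\beta)=\rho$ for some
$0\le\alpha\le\bar\beta\le m$, then $\bar\beta$ is an equilibrium.
\end{itemize}
\item[iii)] If $\rho>\kappa$, then:
\begin{itemize}
\item[a)] $0$ is the only equilibrium;
\item[b)] $\tau\pi_B<\pi_G\,t_{\bmax}(G)$ for every $\alpha\in[0,m]$.
\end{itemize}
\end{itemize}
\end{thm}
\begin{IEEEproof}
Clauses i), ii.b) and iii.a) are contained in Cor.~\ref{cor:expo}; for i),
note that $\alpha_*\ge N>m$. In ii.a), $(0,m]\subseteq E$ means $\alpha_*=0$,
that is, $\rho\ge r(0)=Q(0,0)$. For iii.b), Lemma~\ref{lem:delay} at
$\beta=\bmax$ gives
\[
\tau=t_\alpha(B)+s_B\le\kappa\,(t_\alpha(G)+s_G)=\kappa\,t_{\bmax}(G),
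\]
and $\kappa\pi_B<\pi_G$.

For ii.c), by Thm.~\ref{thm:main} it suffices that
$r(\bar\beta)\le Q(\alpha,\bar\beta)$. At the symmetric profile
$\alpha=\bar\beta$, with the correct $c$, this is \eqref{eq:diag}, and no
bound on $\mu$ is needed.

Since \cite{Altman} leaves $\alpha$ unspecified in this clause, we also check
it for any $\alpha\le\bar\beta$ and either $c$. Put $y=1-\bar\beta/N$, so that
$y\le c\le1/y$. For $0<z\le y$, define $w$ by $we^w=(c/y)ze^z$. Then $w\ge z$,
hence $w\le(c/y)z$ and $wz\le cy\le1$. From $(1+1/w)\,dw/dz=1+1/z$ we get
\[
\frac{d}{dz}\log\frac{1+w}{1+z}=\frac{(w-z)(1-wz)}{z(1+z)(1+w)^2}\ge0 .
\]
As $\zeta_B<\zeta_G\le1$, we may compare $z=\zeta_By$ with $z=\zeta_Gy$. This
gives $Q(\alpha,\bar\beta)\ge(1+\zeta_Gy)/(1+\zeta_By)=r(\bar\beta)$.
\end{IEEEproof}

We list the differences from the printed statement. First, \cite{Altman}
assumes $\lambda_GN\le\mu$ throughout, and adds inequalities on $Q$ to ii.b),
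iii.a) and iii.b). Second, its clause iii.b) names $0$, $\bmax$, or both as
the equilibrium, according to whether $\tau\pi_B$ is smaller than, larger
than, or equal to $\pi_G t_{\bmax}(G)$. Our iii) proves this and shows that
only the first alternative occurs. Third, the bound $\bar\beta\le m$ in ii.c)
spells out the restriction on thresholds recalled in Sec.~\ref{sec:model}; as
shown there, no larger threshold is a best response to itself. The last
difference is the correction of ii.a), which cannot be avoided.

\begin{remark}
The printed clause ii.a) concludes that $(0,m]\subseteq E$ from the hypothesis
$(1+w_G)/w_B\ge\rho$. This is false, even if the denominator is read as
$1+w_B$. Take
\[
N=1,\quad\lambda_G=\mu=2,\quad\lambda_B=1,\quad\rho=6/5 ,
\]
so that $\lambda_GN\le\mu$ and $1<\rho<\kappa$. Then $\alpha_*=1/2$, and
$E=\{m\}$ whenever $\tau\le\log2$. On the other hand, $\bmax\le3\tau$. Hence,
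as $\tau\to0$, $Q(\alpha,\beta)$ tends to $Q(0,0)=4/3$ uniformly over
$\alpha\in[0,m]$ and $\beta\in[\alpha,\bmax]$, for either $c$. For small
$\tau$ we thus have $(1+w_G)/w_B>Q>\rho$ at all these points, although no
threshold in $(0,m)$ is an equilibrium. The corrected direction agrees with
the condition $r\le\rho$ that \cite{Altman} obtains in the linear case.
\end{remark}

\section{Related Works}\label{sec:rel}

The closest work is \cite{Altman}, and we know of no other proof of its
theorem. We take from it the game, the separation of lower and higher
deviations, and the computation in Lemma~\ref{lem:delay}.i. Varying $\zeta$ to
compare the two types, as we do in checking ii.c), is also a device of its
Lemma~3. What is new here is the use of \eqref{eq:key}, an elementary slope
bound for concave functions, in place of that lemma's analysis of the best
response.

The inference of quality from the choices of others, which motivates the game,
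was studied for queues by Debo, Parlour and Rajan~\cite{Debo}. Hassin and
Haviv~\cite{Hassin} found multiple threshold equilibria in a queue where
customers tend to imitate each other. The equilibrium notion for negligible
players goes back to Wardrop~\cite{Wardrop}.

In Granovetter's model of collective behavior~\cite{Granovetter}, and in the
fluid model of Venkatramanan and Kumar~\cite{VK}, thresholds are given rather
than chosen. De Pellegrini, Reiffers and Altman~\cite{DRA} study a different
viewcount game, whose players are the content providers. No result of these
works is used in our proofs.

\section{Conclusions}\label{sec:concl}

With a fixed horizon, a constant pull rate and a common concave push profile,
a threshold that resists small deviations resists all of them. The symmetric
equilibria are then found by comparing the prior odds $\rho$ with the two
slope ratios $\kappa$ and $r(\alpha)$. For exponential push they form an
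explicit interval, possibly a single point, at every positive pull rate. Our
argument does not cover sigmoid push profiles, because \eqref{eq:key} uses
concavity.

\end{document}
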